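# Sharp Makespan Bounds for Load Balancing in the Bulletin Board Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well $n$ players balance load on $n$ machines when each runs the multiplicative weights algorithm (Hedge) on publicly posted costs. Kleinberg, Piliouras and Tardos bounded the makespan by $O(\log n)$ times the optimum for learning rates $\varepsilon\le n^{-3}$. We prove that for every $\varepsilon=o(n)$, in each round after the first $\lceil\log n\rceil$, the maximum load is with high probability
$$(1\pm o(1))\,\frac{\log n}{\log\min\{\log n,\;n/\varepsilon\}}.$$
We also show that Hedge matches the $O(\log n/\log\log n)$ guarantee of the worst Nash equilibrium precisely when $\varepsilon\le n/(\log n)^{\Omega(1)}$. The costs need only lie between two linear functions, and they may change adversarially.

For fixed smooth costs we prove two further results. Any combination of no-regret algorithms run on the posted costs achieves the ratio $O(\log n/\log\log n)$ on average over time. Hedge with suitable private random initial weights does better: at a polynomially small learning rate, and after a transient of $\mathrm{poly}(n)/\varepsilon$ rounds, its makespan is within a constant factor of the optimum.

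**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Multiplicative Weights, Load Balancing, Price of Anarchy

## 1. INTRODUCTION

When selfish users share resources, the quality of the outcome depends on how they adapt to one another. Equilibrium analysis leaves this process out, and assuming only that users have no regret can be too weak a substitute. Consider $n$ unit jobs choosing among $n$ identical machines. The optimal makespan is 1, and the worst Nash equilibrium has expected makespan $\Theta(\log n/\log\log n)$ [15, 8]. Play without regret, however, can sustain a makespan of $\Omega(\sqrt n)$ [3].

Kleinberg, Piliouras and Tardos [14] showed that a concrete learning rule does far better. They work in the *bulletin board model*, where the realized cost of each machine is posted after every round. Suppose the costs are smooth and convex, and all players run Hedge [10] with rate $\varepsilon\le n^{-3}$. Their main theorem says that in any given round, for all sufficiently large $\beta$, every sampling probability is below $2\beta/n$ except with probability $e^{-\Omega(\beta)}$. They deduce that the makespan is $O(\log n)$ times the optimum with high probability.

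This leaves three questions. Is the logarithmic bound the truth? How quickly can players react to the board before their simultaneous moves create congestion? And, as asked at the end of [14], which other no-regret algorithms have such guarantees?

### Our Results and Techniques.

We improve the tail bound of [14] from $e^{-\Omega(\beta)}$ to $n\,e^{-\Omega(\beta n/\varepsilon)}$, and extend its range from $\varepsilon\le n^{-3}$ to $\varepsilon\le\alpha n$ for a constant $\alpha>0$ (Theorem 3.1). We need neither smoothness nor convexity, and the costs may vary over time. With a matching lower bound, this determines the maximum load for all $\varepsilon=o(n)$, including the leading constant (Theorem 3.2). We then characterize the rates at which Hedge matches the Nash guarantee (Corollary 3.4).

Under the cost assumptions of [14], we answer the third question for time averages: every algorithm without regret against the posted costs qualifies (Theorem 3.8). Finally, we show that the $\log n/\log\log n$ barrier is caused by the common initial weights. One private random number per player reduces the ratio to $O(1)$ (Theorem 3.9).

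The analysis in [14] follows the KL-divergence from equilibrium. At large rates a single crowded round can make a probability tiny, and a sudden change in Hedge's normalizing constant can inflate many probabilities at once. We instead measure each weight against the geometric mean of the weights in a reference set of $\Omega(n)$ machines. That mean moves slowly, because there are only $n$ jobs. We show that good reference sets appear regularly, and we use a product of potentials to show that they remain good. The lower bound follows machines that happen to stay empty and so become increasingly attractive.

### Prior work.

The closest work is [14], and we know of no later improvement of its makespan bound for this process. Blum, Even-Dar and Ligett [2] relate regret to approximate equilibrium in nonatomic routing, and also consider finite players on parallel links. The proof of Theorem 3.8 adapts their idea of summing regret bounds, together with the Taylor estimate used in [14]. Chen and Lu [5] analyze mirror descent on a bulletin board in nonatomic games, where there is no sampling noise. For atomic games they use bandit estimates averaged over long episodes. Michou, Kontalexi and Fotakis [17] obtain last-iterate convergence to the symmetric mixed equilibrium with a different, consensus-regularized algorithm. With full information, Hedge typically approaches pure equilibria [13]. With large steps, its deterministic version can be chaotic [18, 6].

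On identical machines our process is a batched allocation of balls to bins [1, 16]. That literature bounds cumulative loads, and the general theorems in [16] assume an $O(1/n)$ bound on the sampling probabilities. Here those probabilities are what must be controlled. Our exponential potentials follow Hajek [11] and the two-sided potential of Peres, Talwar and Wieder [19]. Theorem 3.9 uses two classical ideas: total positivity of the kernel $e^{xy}$ [12], and the maximum principle for order-preserving maps that commute with translations [7].

## 2. PRELIMINARIES

Players $i$ and machines $j$ are numbered $1,\dots,n$, where $n\ge2$. Logarithms are natural. Let $\mathcal F_t$ be the history before the choices of round $t$, and let $\mathbf E_t$ and $\Pr_t$ denote conditioning on it. Given $\mathcal F_t$, the players choose independently, player $i$ according to a distribution $p_i(\cdot,t)$. The *load* $X_j(t)$ is the number of players choosing $j$. Write
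$$\lambda_j(t)=\mathbf E_tX_j(t),\qquad X^*(t)=\max_jX_j(t).$$
We omit $t$ when it is clear.

Let $c_j[t]$ be the posted cost of machine $j$. The *regret* of player $i$ against $j$ is
$$\sum_{t\le T}\Big(\sum_kp_i(k,t)c_k[t]-c_j[t]\Big).$$
From now on regret always refers to posted costs. An algorithm has *no regret* if this quantity is at most $o(T)$, uniformly over cost sequences in $[0,1]^n$. On such sequences, Hedge with rate $\varepsilon$ and initial distribution $\pi$ has regret at most $\varepsilon^{-1}\log(1/\pi_j)+\varepsilon T/8$ [4, Chapter 2].

We use two Chernoff bounds. First, $\Pr_t(X_j\ge k)\le(e\beta/k)^k$ whenever $k\ge\beta\ge\lambda_j$. Second, let $Z$ be a single load, the number of empty machines in a given set, or the number of machines in a given set with load at least $k$. By negative association [9],
$$\Pr\nolimits_t\big(Z\le(1-\omega)\nu\big)\le e^{-\omega^2\nu/2}\qquad(0<\omega<1,\ \ 0\le\nu\le\mathbf E_tZ).\tag{1}$$

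The following notation lets us treat loads as independent Poisson variables. Write $Z\preceq_jm$ if there are finitely many $\mathcal F_t$-measurable numbers $w_l\ge0$ and $\theta_l$ such that
$$Z\le\sum_lw_le^{\theta_lX_j(t)}\quad\text{and}\quad\sum_lw_l\exp\big(\lambda_j(t)(e^{\theta_l}-1)\big)\le m.$$
For a fixed $j$, such relations can be added and multiplied by positive constants.

**LEMMA 2.1.** *If $0\le Z_j\preceq_jm_j$ for all $j$ in a set $I$, then $\mathbf E_t\prod_{j\in I}Z_j\le\prod_{j\in I}m_j$.*

PROOF. Expand the product of the upper bounds and apply to each term the inequality
$$\mathbf E_te^{\sum_j\theta_jX_j}=\prod_i\Big(1+\sum_jp_i(j,t)(e^{\theta_j}-1)\Big)\le\exp\Big(\sum_j\lambda_j(e^{\theta_j}-1)\Big).\qquad\square$$

## 3. SYSTEM ANALYSIS

Sections 3.1 and 3.2 describe the game and the dynamics. Section 3.3 gives the sharp analysis of Hedge, and Section 3.4 treats other algorithms and other initial weights. Four supporting lemmas are proved in Section 3.5.

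### 3.1 The game and its social cost

Each player has weight $1/n$, so $c_j[t]=c_j(X_j(t)/n)$ for a cost function $c_j$. Until Section 3.4 we assume only that
$$Ax\le c_j(x)\le Hx\qquad(0\le x\le1)\tag{2}$$
for constants $0<A\le H$. Subject to (2), an adversary may choose new functions in each round, even after seeing the loads. Unspecified constants may depend on $A$ and $H$, but never on $n$, $t$ or $\varepsilon$.

The social cost is the makespan $\max_jc_j[t]$, whose optimum lies in $[A/n,H/n]$. The ratio of the makespan to the optimum is therefore within a factor $H/A$ of $X^*(t)$. For identical linear machines it equals $X^*(t)$. We state our results in terms of $X^*$.

### 3.2 Hedge on the bulletin board

In round $t$ every player uses the distribution
$$P(j,t)\propto\exp\Big(-\varepsilon\sum_{s<t}c_j[s]\Big),$$
so $\lambda_j(t)=nP(j,t)$. We rescale by setting
$$a=A/H,\qquad\eta=H\varepsilon/n,\qquad\bar\eta=\min\{\eta,1\},\qquad g_j(t)=nc_j[t]/H.$$
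Then $aX_j\le g_j\le X_j$, and $\sum_jg_j\le n$. The update is
$$\lambda_j(t+1)=\lambda_j(t)\,e^{\delta_t-\eta g_j(t)},\qquad\text{where}\quad\delta_t=-\log\sum_jP(j,t)e^{-\eta g_j(t)}\ge0.\tag{3}$$

For a nonempty set $S$ of machines, let $D_S(t)=-|S|^{-1}\sum_{j\in S}\log\lambda_j(t)$. Jensen's inequality and (3) give
$$D_S(t)\ge\log(|S|/n),\qquad D_S(t+1)\le D_S(t)+\eta n/|S|-\delta_t.\tag{4}$$
When $S$ contains all machines we write $D(t)$.

### 3.3 Main theorems

Our central estimate is a tail bound that holds uniformly in time.

**THEOREM 3.1.** *There are constants $\alpha,\beta_0>0$ such that, if $\varepsilon\le\alpha n$, then for every round $t$, every machine $j$ and every $\beta\ge\beta_0$,*
$$\Pr\big(P(j,t)\ge\beta/n\big)\le\exp(-\alpha\beta n/\varepsilon).$$

The resulting bound on the load is asymptotically exact.

**THEOREM 3.2.** *Let $R=\min\{\log n,n/\varepsilon\}$. For each $\xi\in(0,1)$ there is an $R_0$ such that the following hold whenever $R\ge R_0$.*

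*(a) For every $t\ge1$, with probability at least $1-n^{-\xi/2}$, we have $X^*(t)\le(1+\xi)\log n/\log R$.*

*(b) For every $t>\lceil\log n\rceil$, with probability at least $1-\exp(-n^{\xi/4})$, we have $X^*(t)\ge(1-\xi)\log n/\log R$.*

At still larger rates, logarithmic loads keep recurring.

**PROPOSITION 3.3.** *For each $\gamma>0$ there is a $C$ with the following property. If $\varepsilon\ge\gamma n$, then for every $r$, with probability $1-o(1)$ as $n\to\infty$, some round $t\in[r,r+C\log\log n]$ has $X^*(t)\ge(\log n)/C$.*

**COROLLARY 3.4.** *For a sequence of rates $\varepsilon=\varepsilon(n)$, the following are equivalent.*

*(i) There are $c_1,c_2>0$ such that $\Pr\big(X^*(t)>c_2\log n/\log\log n\big)\le n^{-c_1}$ for all large $n$ and all $t$.*

*(ii) There is a $c>0$ such that $\varepsilon\le n/(\log n)^c$ for all large $n$.*

The proofs use the following parameters, which we have not optimized:
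$$\rho=\frac a{4096},\quad b=4\rho,\quad K_0=\log\frac1\rho,\quad K_1=K_0+2+\frac9a,\quad\eta_0=\frac{\rho^2e^{-K_1}}{16},\quad N=\Big\lceil\frac{50K_0n}\eta\Big\rceil.$$
Note that $K_0>8$. Call a round *spread* if at least $\rho n$ machines have $1/2\le\lambda_j\le1/\rho$. These machines will form our reference set. We first bound $\delta_t$ from below. We then show that spread rounds recur, and that a spread round controls the rounds after it.

**LEMMA 3.5.** *Let $1/2\le k\le4/\bar\eta$. If $\sum_{j:\lambda_j(t)\ge k}\lambda_j(t)\ge n/4$, then*
$$\mathbf E_t\exp\Big(\frac n{96}\Big(1-\frac{\delta_t}{4bk\bar\eta}\Big)\Big)\le1.$$

PROOF. Let $I=\{j:\lambda_j\ge k\}$ and $J=\sum_{j\in I}\lambda_j\mathbf 1\{X_j\ge k/4\}$. We use $-\log x\ge1-x$, and $1-e^{-x}\ge x/2$ on $[0,1]$. These give
$$\delta_t\ge\frac1n\sum_j\lambda_j\big(1-e^{-a\bar\eta X_j}\big)\ge\frac{ak\bar\eta}{8n}J.$$
Since $4b=a/256$, it suffices to show that $\mathbf E_te^{-J/3}\le e^{-n/96}$.

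Fix $j\in I$ and put $w=e^{-\lambda_j/3}$. Since $1/4+1/e-1<-1/3$,
$$\exp\big(-\tfrac13\lambda_j\mathbf 1\{X_j\ge k/4\}\big)\le w+(1-w)e^{\lambda_j/4-X_j}\preceq_j2w-w^2.$$
As a function of $\lambda_j$, the quantity $-\log(2w-w^2)=\lambda_j/3-\log(2-e^{-\lambda_j/3})$ is convex and vanishes at 0. Its value at $1/2$ is at least $(1-e^{-1/6})^2>1/48$. Hence $2w-w^2\le e^{-\lambda_j/24}$ for $\lambda_j\ge1/2$. Now apply Lemma 2.1 and $\sum_{j\in I}\lambda_j\ge n/4$. □

The hypothesis always holds for $k=1/2$. With $\theta=n/(192b\bar\eta)$ we obtain
$$\mathbf E_te^{\theta(b\bar\eta-\delta_t)}\le e^{-n/192},\qquad\text{and hence}\qquad\Pr\nolimits_t(\delta_t<b\bar\eta)\le e^{-n/192}.\tag{5}$$

Until the end of the proof of Theorem 3.1, assume $\eta\le\eta_0$. Given a starting round $r$, we record the accumulated shortfall of $\delta_t$ by Lindley's queueing recursion
$$L_r=0,\qquad L_{t+1}=\max\{0,\;L_t+b\eta-\delta_t\}.$$
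Thus $L_t=\max_{r\le s\le t}\sum_{u=s}^{t-1}(b\eta-\delta_u)$. Since $\theta\ge5n/\eta$, inequality (5) and a union bound over $s$ give
$$\Pr\nolimits_r(L_t\ge1)\le e^{-5n/\eta}\sum_{l\ge1}e^{-ln/192}\le e^{-n/\eta}.\tag{6}$$

Our first potential detects machines whose probability has become too small:
$$U_j(t)=\exp\big((-\log\lambda_j(t)-L_t-K_0)/\eta\big).$$
By (3), $U_j(t+1)\le U_j(t)e^{X_j-b}\preceq_jU_j(t)e^{2\lambda_j-b}$. If $\lambda_j\le\rho$, then $e^{2\lambda_j-b}\le e^{-2\rho}\le1-\rho$. Otherwise $U_j(t)\le1$. In both cases,
$$U_j(t+1)\preceq_j(1-\rho)U_j(t)+e^{2\lambda_j(t)}.\tag{7}$$

**LEMMA 3.6.** *For every $s\ge1$, the probability that no round in $[s,s+N)$ is spread is at most $3e^{-n/\eta}$.*

PROOF. Start $L$ at round 1. Since $\lambda_j\le n$ and $U_j(1)\le1$, relation (7) gives $\mathbf EU_j(s)\le e^{2n}/\rho$. By convexity, $\exp((D(s)-L_s-K_0)/\eta)\le\frac1n\sum_jU_j(s)$. Markov's inequality and (6) now show that, except with probability $2e^{-n/\eta}$,
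$$D(s)\le3n+2K_0+1\le N\eta/2.$$
In that case (4) implies $\sum_{t=s}^{s+N-1}\delta_t\le3N\eta/2$.

Let $k=1/(8\rho)$ and consider a round that is not spread. Machines with $\lambda_j<1/2$ contribute at most $n/2$ to $\sum_j\lambda_j=n$. Those with $1/2\le\lambda_j<k$ contribute at most $n/8$. Hence Lemma 3.5 applies, with $4bk=2$.

It follows that the product of $\exp\big(\frac n{96}(1-\frac{\delta_t}{2\eta})\big)$ over the non-spread rounds in $[s,s+N)$ has expectation at most 1. If no round is spread and $\sum_t\delta_t\le3N\eta/2$, this product is at least $e^{nN/384}\ge e^{n/\eta}$. Markov's inequality completes the proof. □

**LEMMA 3.7.** *Suppose round $r$ is spread, and let $S=\{j:1/2\le\lambda_j(r)\le1/\rho\}$. Let $\tau$ be the first round $t\ge r$ with $D_S(t)>K_1$. For every $t\ge r$,*
$$\Pr\nolimits_r(\tau\le t)\le2(t-r)e^{-\rho n/\eta}.$$
*If in addition $r=1$ or $t\ge r+N$, then for every machine $j$ and every $\beta>0$,*
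$$\Pr\nolimits_r\big(\tau>t,\ \lambda_j(t)\ge\beta\big)\le3\exp\big((8/a-2\eta_0\beta)/\eta\big).$$

PROOF. Start $L$ at round $r$. Since $D_S(r)\le\log2$, we have $\tau>r$. For every machine define
$$v_j(t)=\lambda_j(t)e^{D_S(t)-K_1},\qquad W_j(t)=\exp\Big(\frac{\rho\,v_j(t)}{8\eta}\Big),$$
and put $M=e^{8/(a\eta)}$. The first inequality in (4) gives
$$W_j(t)\ge\exp\big(2\eta_0\lambda_j(t)/\eta\big)\ge e^{2\lambda_j(t)}.\tag{8}$$
The second, together with (3), gives a recursion in which $\delta_t$ cancels:
$$v_j(t+1)\le v_j(t)\exp(\eta/\rho-a\eta X_j).$$

*Step 1: drift of $W_j$.* We claim that for $r\le t<\tau$,
$$W_j(t+1)\preceq_j\tfrac12W_j(t)+M.\tag{9}$$
Write $v=v_j(t)$. We have $v\le\lambda_j(t)$ because $t<\tau$. Also, $e^{\eta/\rho}\le1+2\eta/\rho\le2$.

If $v\le32/(a\rho)$, then $v_j(t+1)\le64/(a\rho)$, and so $W_j(t+1)\le M$.

Now suppose $v>32/(a\rho)$. When $X_j\ge2/(a\rho)$, we have $v_j(t+1)\le v(1-\eta/(2\rho))$. Otherwise $X_j<v/16$ and $v_j(t+1)\le v(1+2\eta/\rho)$. Therefore
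$$W_j(t+1)\le W_j(t)\big(e^{-v/16}+e^{5v/16-X_j}\big)\preceq_jW_j(t)\big(e^{-v/16}+e^{5v/16-(1-1/e)\lambda_j}\big).$$
As $\lambda_j\ge v\ge32$, the last factor is at most $2e^{-v/16}\le1/2$. This proves (9).

*Step 2: the reference set persists.* Put $V_j=U_j+4W_j$ and $M'=4M/\rho$. Then $M'\le e^{9/(a\eta)}$, since $\eta\le\rho/4$. Combining (7), (8) and (9) gives, for $r\le t<\tau$,
$$V_j(t+1)\preceq_j(1-\rho)U_j(t)+3W_j(t)+4M\le(1-\rho)V_j(t)+\rho M'.$$
We show by induction on $t\ge r$ that, for all $I\subseteq S$,
$$\mathbf E_r\Big[\mathbf 1\{\tau\ge t\}\prod_{j\in I}V_j(t)\Big]\le(M')^{|I|}.\tag{10}$$
For $j\in S$ we have $U_j(r)\le1$ and $W_j(r)\le e^{1/(8\eta)}\le M$, which gives the base case. The event $\{\tau\ge t+1\}$ belongs to $\mathcal F_t$. By Lemma 2.1, the left side of (10) at time $t+1$ is at most
$$\mathbf E_r\Big[\mathbf 1\{\tau\ge t\}\prod_{j\in I}\big((1-\rho)V_j(t)+\rho M'\big)\Big].$$
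Expand the product and apply the induction hypothesis to each subset of $I$. The result is at most $((1-\rho)M'+\rho M')^{|I|}$, proving (10).

If $\tau=t$ and $L_t<1$, then
$$\prod_{j\in S}V_j(t)\ge\exp\big(|S|(D_S(t)-L_t-K_0)/\eta\big)\ge\exp\big(|S|(1+9/a)/\eta\big).$$
By (10), this event has probability at most $e^{-|S|/\eta}$. Adding (6) gives $\Pr_r(\tau=t)\le2e^{-\rho n/\eta}$, and the first assertion follows.

*Step 3: a single machine.* For any $j$, iterating (9) gives
$$\mathbf E_r\big[\mathbf 1\{\tau\ge t\}W_j(t)\big]\le2^{-(t-r)}W_j(r)+2M.$$
We always have $W_j(r)\le e^{\rho n/(8\eta)}\le2^N$, and $W_j(r)\le M$ if $r=1$. In either of the stated cases the right side is thus at most $3M$. The second assertion follows from (8) and Markov's inequality. □

**Proof of Theorem 3.1:**

Take $\alpha=\eta_0/H$, so that $\eta\le\eta_0$ and $\alpha n/\varepsilon=\eta_0/\eta$. If $t\le2N$, let $r=1$, which is a spread round. Otherwise let $r$ be the first spread round in $[t-2N,t-N)$. This is a stopping time, so Lemma 3.7 applies conditionally on $\mathcal F_r$.

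Since $N=O(n/\eta)$, the probability that $r$ does not exist or that $\tau\le t$ is at most
$$3e^{-n/\eta}+4Ne^{-\rho n/\eta}\le C_0e^{-\rho n/(2\eta)}\tag{11}$$
for a constant $C_0$. We may assume $\beta\le n$. Using $\rho/2\ge2\eta_0$, we obtain
$$\Pr(\lambda_j(t)\ge\beta)\le(C_0+3)\exp\big((8/a-2\eta_0\beta)/\eta\big).$$
This is at most $e^{-\eta_0\beta/\eta}$ once $\beta\ge\beta_0:=(8/a+\log(C_0+3))/\eta_0$. □

The proof also shows that many machines have moderate probability. Outside the event bounded in (11), there is a set $S$ with $|S|\ge\rho n$ and $D_S(t)\le K_1$. Since $|\log\lambda|\le-\log\lambda+2\lambda$, the average of $|\log\lambda_j(t)|$ over $S$ is at most $K_1+2/\rho$. Put $K=\exp(2K_1+4/\rho)$. At least half of $S$ then lies in
$$B_t=\{j:1/K\le\lambda_j(t)\le K\}.$$
Thus, for $\eta\le\eta_0$ and every $t$,
$$\Pr(|B_t|<n/K)\le C_0e^{-n}.\tag{12}$$
When $|B_t|\ge n/K$, the average of $g_j$ over $B_t$ is at most $K$. Jensen's inequality in (3) then gives $e^{\delta_t}\le K':=K^2e^K$.

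**Proof of Theorem 3.2:**

Taking $R_0$ large forces $n$ to be large and $\eta\le\eta_0$. In this proof $o(1)$ refers to $R\to\infty$.

(a) Let $\beta=C(\log n)/R$ with $C=\max\{\beta_0,2/\alpha\}$. By Theorem 3.1, $\Pr(\lambda_j(t)\ge\beta)\le n^{-2}$. Let $k=(1+\xi)\log n/\log R$. If $\lambda_j(t)\le\beta$, then
$$\Pr\nolimits_t(X_j\ge k)\le\Big(\frac{eC\log R}R\Big)^k=n^{-(1+\xi)(1-o(1))}.$$
A union bound over the machines proves (a).

(b) Put $\ell=\lceil\log n\rceil$, $\zeta=\xi/4$ and $G(r,s)=\exp(\delta_r+\dots+\delta_{s-1})$. For each $r\in[t-\ell,t]$, apply (12), and then apply Lemma 3.10 with $S=B_r$ and $x=K$. All their conclusions hold simultaneously except with probability $O(\ell e^{-\sqrt n})$. Assume that they do.

Let $\Lambda=\zeta b\eta\log n/(4KK')$. We have $G(t-\ell,t)\ge e^{b\eta\ell}\ge\Lambda$. Choose the latest $r\in[t-\ell,t]$ with $G(r,t)\ge\Lambda$. If $r<t$, then
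$$K\,G(r,t-1)\le KK'\,G(r+1,t)<KK'\Lambda=\tfrac14\zeta b\eta\log n.$$
By Lemma 3.10, at least $n^{1-\zeta}/(4K)$ members of $B_r$ are then empty in all rounds of $[r,t)$. The same is trivially true if $r=t$. Each such machine satisfies
$$\lambda_j(t)\ge\frac{G(r,t)}K\ge\frac{\max\{1,\Lambda\}}K\ge\lambda_*:=\frac{\mu\log n}R$$
for a constant $\mu=\mu(\xi)\in(0,1]$. The last step uses $(\log n)/R=\max\{1,\varepsilon\log n/n\}$.

Now condition on any history $\mathcal F_t$ in which at least $n^{1-\zeta}/(4K)$ machines have $\lambda_j(t)\ge\lambda_*$. Let $k=\lceil(1-\xi)\log n/\log R\rceil\le\log n$. Each of these machines receives at least $k$ jobs with probability at least
$$\binom nk\Big(\frac{\lambda_*}n\Big)^k\Big(1-\frac{\lambda_*}n\Big)^n\ge\Big(\frac{\lambda_*}k\Big)^ke^{-2\lambda_*}\ge\Big(\frac\mu R\Big)^kn^{-2/R}\ge n^{-(1-\xi)-o(1)}.$$
The expected number that do so is at least $n^{\xi/2}$. By (1), the probability that none does is at most $\exp(-n^{\xi/2}/8)$. Adding the failure probabilities proves (b). □

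**Proof of Proposition 3.3 and Corollary 3.4:**

Let $\Lambda=b\bar\eta\log n/16$, which is $\Theta(\log n)$ when $\varepsilon\ge\gamma n$. It suffices to find a round in the window in which some $\lambda_j\ge\Lambda/2$. Indeed, by (1), in the first such round that machine receives at least $\Lambda/4$ jobs with probability $1-o(1)$.

If round $r$ does not qualify, at least $n/\Lambda$ machines have $\lambda_j(r)\in[1/2,\Lambda/2)$. Splitting this range dyadically gives an $x\in[1,\Lambda]$ and a set $S$ of at least $n^{0.9}$ machines with $\lambda_j(r)\in[x/2,x]$. Apply Lemma 3.10 with $\zeta=1/4$, and let $s\ge r$ be the first round with $xG(r,s)\ge\Lambda$. With probability $1-o(1)$, we have $s-r\le\lceil\log\Lambda/(b\bar\eta)\rceil=O(\log\log n)$, and some member of $S$ is empty throughout $[r,s)$. That machine has $\lambda_j(s)\ge\Lambda/2$. This proves the proposition.

For the corollary, (ii) implies (i) by Theorem 3.2(a). If (ii) fails, there is a subsequence along which $n/\varepsilon\le(\log n)^{o(1)}$. Pass to a further subsequence on which $n/\varepsilon$ either tends to infinity or stays bounded. In the first case Theorem 3.2(b) contradicts (i). In the second, Proposition 3.3 contradicts (i) after a union bound over the window. □

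### 3.4 Other algorithms and other initial weights

In this section, and in Lemmas 3.11–3.13, we adopt the cost assumptions of [14]. Each $c_j$ is fixed and twice continuously differentiable, with
$$c_j(0)=0,\qquad c_j(1)\le1,\qquad c_j'\ge A,\qquad0\le c_j''\le B.$$
By convexity, (2) holds with $H=1$. Constants may now also depend on $B$, and $n$ is assumed large.

Let $q$ be the load vector of the nonatomic equilibrium: $\sum_jq_j=n$, and all the costs $c_j(q_j/n)$ are equal. Some $q_j$ is at most 1 and some is at least 1, so (2) gives $A\le q_j\le1/A$ for all $j$.

**THEOREM 3.8.** *Let the players use arbitrary, possibly different, algorithms. If after $T$ rounds the expected regret of each player against each machine is at most $T/n^2$, then*
$$\frac1T\sum_{t\le T}\mathbf EX^*(t)\le(1+o(1))\frac{\log n}{\log\log n}.$$

Any collection of no-regret algorithms meets the hypothesis for all large $T$. Theorem 3.2(b) shows that the leading constant cannot be improved.

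PROOF. Average each player's regret bounds with weights $q_j/n$, and sum over the players. With $h(t)=n\mathbf E_tc[t]$, this gives $\sum_{t\le T}\mathbf E\langle\lambda(t)-q,h(t)\rangle\le T$. By Lemma 3.11, the time average of $\mathbf E\|\lambda(t)-q\|_2^2$ is $O(1)$. Hence
$$\frac1T\sum_{t\le T}\mathbf E\max_j\lambda_j(t)=O(1).\tag{13}$$
For $\theta>0$, Jensen's inequality and Lemma 2.1 give
$$\mathbf E_tX^*\le\frac1\theta\log\sum_j\mathbf E_te^{\theta X_j}\le\frac{\log n+e^\theta\max_j\lambda_j}\theta.$$
Take $e^\theta=\log n/\log\log n$ and apply (13). □

To go below this bound we change only the initial weights of Hedge. Before play, each player $i$ independently draws a private *seed* $\sigma_i$, uniform in $[0,1]$. She then uses
$$p_i(j,t)\propto\exp\Big(n^4\sigma_i\,j-\varepsilon\sum_{s<t}c_j[s]\Big).\tag{14}$$
The players share the numbering of the machines, but they need no identifiers and exchange no messages. Each has regret at most $2n^5/\varepsilon+\varepsilon T/8$.

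**THEOREM 3.9.** *There is a constant $C$ for which the dynamics (14) satisfy the following.*

*(a) If $\varepsilon\le n^{-2}$ and $T\ge3n^7/\varepsilon$, then $\frac1T\sum_{t\le T}\mathbf EX^*(t)\le C$.*

*(b) If $\varepsilon\le n^{-21}$, then with probability at least $1-1/n$ over the seeds, every round $t>n^9/\varepsilon$ satisfies $\Pr(X^*(t)>C\mid\sigma)\le e^{-n/2}$.*

PROOF. With probability at least $1-1/n$, any two seeds differ by at least $n^{-3}$. For such seeds, Lemma 3.12 gives $X^*(t)\le\max_j\lambda_j(t)+3$ except with probability $n^3e^{-n}$. Part (b) now follows from Lemma 3.13.

In part (a) the regret is at most $T/n^2$, so (13) holds. Since $X^*\le n$, the exceptional events add at most $1+n^4e^{-n}$ to the expectation. □

### 3.5 Technical lemmas

The first lemma concerns the process of Section 3.2, at any learning rate. Recall that $G(r,s)=\exp(\delta_r+\dots+\delta_{s-1})$. By (3), a machine that is empty in all rounds of $[r,s)$ has $\lambda_j(s)=G(r,s)\lambda_j(r)$.

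**LEMMA 3.10.** *Let $n$ be large and $0<\zeta\le1/4$. Let $S$ and $x$ be determined by $\mathcal F_r$, with $|S|\ge n^{0.9}$ and $\lambda_j(r)\le x$ on $S$. Let $S_s$ consist of the members of $S$ that are empty in all rounds of $[r,s)$. With conditional probability at least $1-e^{-\sqrt n}$, every $s$ with $r<s\le r+\lceil\log n\rceil$ satisfies:*

- *$\delta_{s-1}\ge b\bar\eta$;*
- *if $xG(r,s-1)\le\frac14\zeta b\bar\eta\log n$, then $|S_s|\ge\frac14n^{-\zeta}|S|$.*

PROOF. Put $x_u=xG(r,u)$, which bounds $\lambda_j(u)$ on $S_u$. Call round $u$ *faulty* if $\delta_u<b\bar\eta$, or if all three of the following hold:
$$x_u\le\log n,\qquad e^{-2x_u}|S_u|\ge n^{0.6},\qquad|S_{u+1}|<\Big(1-\frac1{\log n}\Big)e^{-2x_u}|S_u|.$$
When $x_u\le\log n$, each member of $S_u$ stays empty with probability at least $(1-x_u/n)^n\ge e^{-2x_u}$. By (1) and (5), a round is faulty with probability at most $e^{-n/192}+\exp(-n^{0.6}/(2\log^2n))$. With the stated probability, therefore, no round in the window is faulty.

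Assume this, and suppose $x_{s-1}\le\frac14\zeta b\bar\eta\log n$. The numbers $x_u$ grow by a factor of at least $e^{b\bar\eta}$ per round, so
$$\sum_{u=r}^{s-1}x_u\le\frac{2x_{s-1}}{b\bar\eta}\le\frac\zeta2\log n.$$
Induction on $u\le s$ now gives
$$|S_u|\ge\Big(1-\frac1{\log n}\Big)^{u-r}\exp\Big(-2\sum_{l=r}^{u-1}x_l\Big)|S|.$$
Indeed, for $u<s$ this bound implies $e^{-2x_u}|S_u|\ge\frac14n^{-\zeta}|S|\ge n^{0.6}$, and the next case follows because round $u$ is not faulty. Taking $u=s$ proves the lemma. □

**LEMMA 3.11.** *Let the players choose independently, with expected loads $\lambda$, and put $h_j=n\mathbf Ec_j(X_j/n)$. Then*
$$\langle\lambda-q,h\rangle\ge\frac A2\|\lambda-q\|_2^2-\frac{B^2}{8A^2n}.$$

PROOF. Since $\mathrm{Var}\,X_j\le\lambda_j$, Taylor's theorem gives $h_j=nc_j(\lambda_j/n)+r_j$ with $0\le r_j\le B\lambda_j/(2n)$. The costs at $q$ are equal and $\sum_j(\lambda_j-q_j)=0$. Therefore
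$$\sum_j(\lambda_j-q_j)\,nc_j(\lambda_j/n)=\sum_j(\lambda_j-q_j)\,n\big(c_j(\lambda_j/n)-c_j(q_j/n)\big)\ge A\|\lambda-q\|_2^2.$$
A remainder $r_j$ contributes negatively only if $\lambda_j<q_j$. The total contribution of the remainders is thus at least
$$-\frac B{2n}\|\lambda-q\|_2\|q\|_2\ge-\frac A2\|\lambda-q\|_2^2-\frac{B^2\|q\|_2^2}{8An^2}.$$
Finally, $\|q\|_2^2\le n/A$. □

**LEMMA 3.12.** *Suppose any two seeds differ by at least $n^{-3}$. In each round of (14), with conditional probability at least $1-n^3e^{-n}$, every machine satisfies $X_j\le\lambda_j+3$.*

PROOF. Number the players by increasing seed. For $i<i'$ and $j>j'$, the posted costs cancel in the ratio
$$\frac{p_i(j)\,p_{i'}(j')}{p_i(j')\,p_{i'}(j)}=\exp\big(n^4(\sigma_i-\sigma_{i'})(j-j')\big)\le e^{-n}.$$
Summing over $j>j'$ shows that a sample from $p_i$ exceeds an independent sample from $p_{i'}$ with probability at most $e^{-n}$.

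Let $Y$ be the vector of choices, and let $Y'$ be an independent copy with loads $X'$. Let $\mathcal B$ be the event that $Y_i>Y'_{i'}$ or $Y'_i>Y_{i'}$ for some $i<i'$. Then $\Pr(\mathcal B)\le n^2e^{-n}$.

Outside $\mathcal B$, any player strictly between two players who choose $j$ in $Y$ must choose $j$ in $Y'$. Hence $X_j\le X_j'+2+n\mathbf 1_{\mathcal B}$ for all $j$. Averaging over $Y'$ gives $X_j\le\lambda_j+2+n\Pr(\mathcal B\mid Y)$. By Markov's inequality, the last term exceeds 1 with probability at most $n^3e^{-n}$. □

**LEMMA 3.13.** *Fix any seeds. If $\varepsilon\le n^{-21}$ and $t>n^9/\varepsilon$, then under (14) we have $\max_j\lambda_j(t)\le(1/A+4)/A$ except with probability $O(n^9e^{-n})$.*

PROOF. For $z\in\mathbb R^n$, let player $i$ choose $j$ with probability proportional to $\exp(n^4\sigma_ij-z_j)$. Define $\lambda(z)$ and $h(z)$ as in Lemma 3.11, so that $A\lambda_j\le h_j\le\lambda_j$. The state $z(t)=\varepsilon\sum_{s<t}c[s]$ takes steps of sup norm at most $\varepsilon$ and conditional mean $\varepsilon h/n$. We use the potential $\Phi=\Gamma+F/(4n^6)$, where
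$$\Gamma(z)=n^{-9}\log\sum_je^{n^9h_j(z)},\qquad F(z)=\langle q,z\rangle+\sum_i\log\sum_je^{n^4\sigma_ij-z_j}.$$
Note that $\nabla F=q-\lambda$. Both $F$ and $h$ are unchanged when a constant is added to all coordinates of $z$. Normalizing $\min_jz_j=0$, we have
$$\max_jh_j\le\Gamma\le\max_jh_j+1,\qquad0\le F\le n\max_jz_j+2n^6.\tag{15}$$

*Derivatives.* Fix a direction $d$ with $\|d\|_\infty\le1$. The joint law of the choices depends on $z$ through the exponential tilt $e^{-\langle z,X\rangle}$. Up to sign, the first two derivatives of $h_j$ along $d$ are thus joint central moments, of orders two and three, of $nc_j(X_j/n)\in[0,n]$ and $\langle d,X\rangle\in[-n,n]$. They are $O(n^2)$ and $O(n^3)$. The first two derivatives of $F$ along $d$ are $O(n)$. By the chain rule, those of $\Phi$ are $O(n^2)$ and $O(n^{13})$.

*Drift of $\Gamma$.* For $k\ne j$, raising $z_k$ raises every $p_i(j)$, so $\partial_kh_j\ge0$. Translation invariance gives $\sum_{k\ne j}\partial_kh_j=-\partial_jh_j=O(n^2)$. Therefore
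$$\langle\nabla h_j,h\rangle=\sum_{k\ne j}\partial_kh_j\,(h_k-h_j)\le O(n^2)(\Gamma-h_j).$$
The weights $w_j=e^{n^9(h_j-\Gamma)}$ sum to 1 and have entropy at most $\log n$, so $\sum_jw_j(\Gamma-h_j)\le n^{-9}\log n$. Since $\nabla\Gamma=\sum_jw_j\nabla h_j$, we obtain $\langle\nabla\Gamma,h\rangle\le O(n^{-7}\log n)$.

*Drift of $F$.* Suppose $\Phi>\Phi_0:=1/A+3$. Then $\Gamma>1/A+2$ or $F>4n^6$. In the first case, (15) gives a machine with $\lambda_j\ge h_j\ge q_j+1$. In the second, it gives a machine with $z_j>2n^5$, and so $\lambda_j\le ne^{-n^5}\le q_j-A/2$. Either way $\|\lambda-q\|_2\ge A/2$, and Lemma 3.11 yields $\langle\nabla F,h\rangle\le-A^3/16$ for large $n$.

*Conclusion.* Let $\Delta$ be the change of $\Phi$ in one round. We always have $|\Delta|=O(\varepsilon n^2)$. When $\Phi>\Phi_0$, Taylor's theorem gives
$$\mathbf E_t\Delta\le\frac\varepsilon n\Big(O(n^{-7}\log n)-\frac{A^3}{64n^6}\Big)+O(\varepsilon^2n^{13})\le-\Omega(\varepsilon n^{-7}).$$
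Now use $e^x\le1+x+x^2$ for $|x|\le1$. For some constant $\nu>0$ and in every state,
$$\mathbf E_te^{n\Phi(z(t+1))}\le(1-\nu\varepsilon n^{-6})\,e^{n\Phi(z(t))}+O(\varepsilon n^3)\,e^{n\Phi_0}.$$
Initially $\Phi\le n+2$. For $t>n^9/\varepsilon$, iteration therefore gives $\mathbf Ee^{n\Phi(z(t))}=O(n^9)e^{n\Phi_0}$. By Markov's inequality, $\Phi\le\Phi_0+1$ except with probability $O(n^9e^{-n})$. The lemma follows because $A\lambda_j\le h_j\le\Phi$. □

## 4. SUMMARY

For $\varepsilon=o(n)$, the maximum load under Hedge is governed by the single parameter $\min\{\log n,n/\varepsilon\}$. Players can use rates up to $n/\log n$ without changing its leading term, and beyond that point it grows toward $\log n$ at a rate we have determined. With smooth costs, all no-regret algorithms on the bulletin board meet the $\log n/\log\log n$ bound on average, and private initial weights bring Hedge within a constant factor of the optimum.

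Two questions remain open. For $\varepsilon>\alpha n$ we have proved only a lower bound, and we do not know whether an $O(\log n)$ bound holds in each round for every constant value of $\varepsilon/n$. The polynomials in Theorem 3.9 are also large, and it would be useful to know how quickly a constant ratio can be reached.
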